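\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\nm}[2]{\|#1\|_{#2}}
\newcommand{\ip}[2]{\langle#1,#2\rangle_D}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\eps}{\epsilon}
\newcommand{\na}{\nabla}
\newcommand{\pa}{\partial}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\mi}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title[Deep Nitsche Method without the inverse trace inequality]{Deep Nitsche Method without the Inverse Trace Inequality: Sharp Penalty and Rates of Convergence}
\author{Claude}
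\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze the Deep Nitsche Method of Liao and Ming without the inverse trace inequality assumed in their error estimate. For $\tanh$ residual networks of any width and depth, with hidden and output weights of size $\om$ and $M$, a penalty parameter $\beta\ge C\om\log^2(M\om/\eps)$ makes the method quasi-optimal up to a tolerance $\eps$. This condition cannot be relaxed by more than a constant factor. The analysis extends to singular solutions of mixed problems on Lipschitz domains and to Monte Carlo integration. For a solution in $H^s$ it yields, up to logarithms, the $H^1$ error $n^{-(s-1)/d}$ with $n$ parameters and $N^{-(s-1)/(d+2s-2)}$ with $N$ sampling points.
\end{abstract}

\subjclass{65N12, 65N15, 41A17, 35J25}
\keywords{Deep Nitsche Method, inverse trace inequality, residual networks, mixed boundary conditions, rate of convergence.}
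\maketitle

\section{Introduction}
A neural network does not interpolate boundary data, so the Deep Ritz Method~\cite{EYu} usually imposes a Dirichlet condition by a penalty with parameter $\beta$. The penalty changes the problem. {\sc M\"uller and Zeinhofer}~\cite{MZ} bounded the resulting error by $C/\beta$ on $C^{1,1}$ domains and showed that this order is attained for smooth solutions; rates that include the sampling error are given in~\cite{Duan,Jiao}. When the trial functions vanish exactly on the boundary of a cube, {\sc Lu et al.}~\cite{Lu} obtained, up to a logarithm, the $H^1$ error $N^{-(s-1)/(d+2s-2)}$ for $H^s$ solutions with $N$ samples and sparse networks of a size tied to $N$.

{\sc Liao and Ming}~\cite{LM} replaced the penalized energy by the consistent energy of {\sc Nitsche}~\cite{Nitsche} and minimized it over $\tanh$ residual networks (ResNets). Their main result~\cite[Theorem 2.3]{LM} is a quasi-optimal error estimate for $\beta\gtrsim\gamma^2$, under the hypothesis that the trial functions (and, in the proof, their differences) satisfy
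\begin{equation}\label{eq:inverse}
\nm{\na v}{L^2(\pa\Om)}\le\gamma\nm{\na v}{L^2(\Om)}.
\end{equation}
They left open both~\eqref{eq:inverse} and the rate of convergence. Their estimate also needs $\na u\in L^2(\pa\Om)$, which fails for the usual singularities of a mixed problem.

The later works known to us change either the formulation or the trial set. {\sc Monsuur, Smeets and Stevenson}~\cite{MSS} use least squares with an adversarial network subject to an inf-sup condition. {\sc Kim, Jo and Lee}~\cite{KJL} obtain the optimal $H^1$ rate for $s>3/2$ from a nonsymmetric Nitsche form with a second order least squares term, for shallow ReLU$^k$ networks with a frozen hidden layer. Inverse inequalities for shallow ReLU$^k$ networks with separated hidden parameters are proved in~\cite{LMX}, and in~\cite{LMS} inverse inequalities for the residuals are imposed as constraints.

In this work we keep the energy and the networks of~\cite{LM} and remove~\eqref{eq:inverse}. Let $\om$ and $M$ be the explicit measures~\eqref{eq:gauge} of the hidden and the output weights. We prove that the estimate of~\cite{LM} holds up to a tolerance $\eps$ as soon as
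\begin{equation}\label{eq:beta}
\beta\ge C_0\,\om\log^2(M\om/\eps),
\end{equation}
whatever the width and the depth, and that it fails if $C_0$ is replaced by a small constant. No proof of~\eqref{eq:inverse} could give this result, because for fixed $\om$ and $M$ the best $\gamma^2$ grows at least quadratically with the width and may grow exponentially with the depth. A second form of our estimate covers solutions in $H^s$ for $s>1$, and it needs no bound on the weights if $\beta$ is adapted to them. For Monte Carlo integration we bound the additional error by $C\sqrt{\beta^d/N}$. These estimates give the rate $n^{-(s-1)/d}$ in the number $n$ of parameters and the rate of~\cite{Lu} in $N$, up to logarithms. The latter now holds for inhomogeneous mixed conditions on Lipschitz domains and for arbitrarily large networks.

The main tool is an averaged boundary flux, built on two scales, that is accurate for the network and for the exact solution at the same time. It combines the Legendre kernel behind the $hp$ trace inequality~\cite{WH} with the holomorphy of networks with bounded weights, which was used for other purposes in~\cite{Longo,Attali}. Other borrowed ideas are credited where they occur.

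The error estimates are proved in \S~\ref{sec:form}. In \S~\ref{sec:dnm} we apply them to ResNets and derive the rates. The examples in \S~\ref{sec:ex} address sharpness, and the last section summarizes the results and their limits.

\section{Nitsche's Variational Formulation}\label{sec:form}
Let $\Om\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with outer normal $\mathbf n$, and let
\begin{equation}\label{eq:bvp}
-\na\cdot(A\na u)=f\ \text{ in }\Om,\qquad u=g_D\ \text{ on }\Gamma_D,\qquad\pa_\nu u:=\mathbf n\cdot A\na u=g_N\ \text{ on }\Gamma_N.
\end{equation}
The matrix $A$ is symmetric and Lipschitz continuous with eigenvalues in $[\lambda,\Lambda]\subset(0,\infty)$, and $f\in L^2(\Om)$, $g_N\in L^2(\Gamma_N)$. The set $\Gamma_D\subset\pa\Om$ is closed and nonempty, and its surface measure satisfies
\begin{equation}\label{eq:thick}
\sigma(\Gamma_D\cap B(x,h))\ge ch^{d-1}\qquad(x\in\Gamma_D,\ 0<h\le1).
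\end{equation}
The set $\Gamma_N=\pa\Om\setminus\Gamma_D$ may be empty. We write $\ip{\cdot}{\cdot}$ and $\nm{\cdot}{D}$ for the inner product and the norm of $L^2(\Gamma_D)$, and
\begin{gather*}
a(v,z)=\int_\Om A\na v\cdot\na z\md x,\qquad \ell(z)=\int_\Om fz\md x+\int_{\Gamma_N}g_Nz\md\sigma,\\
\nm{z}{a}^2=a(z,z),\qquad\nm{z}{\beta}^2=\nm{z}{a}^2+\beta\nm{z}{D}^2.
\end{gather*}
By Friedrichs' inequality, $\nm{z}{H^1(\Om)}\le C\nm{z}{\beta}$ for $\beta\ge1$. The weak solution $u$ has trace $g_D$ on $\Gamma_D$, and the functional $\Phi(z):=a(u,z)-\ell(z)$ vanishes for all $z\in H^1(\Om)$ with zero trace on $\Gamma_D$. We assume that $u\in H^s(\Om)$ with $s>1$, $s\ne3/2$, and set
\[
\mc D=\nm{u}{H^s(\Om)}+\nm{f}{L^2(\Om)}+\nm{g_N}{L^2(\Gamma_N)}.
\]
Unless otherwise stated, the positive constants $c,C,C_0,\dots$ depend only on $\Om,\Gamma_D,\lambda,\Lambda,s$, and on the numbers $\vartheta$ and $\mu$ where these occur.

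Nitsche's energy is
\[
I_\beta[v]=E[v]+\frac\beta2\nm{v-g_D}{D}^2-\ip{v-g_D}{\pa_\nu v},\qquad E[v]=\frac12a(v,v)-\ell(v).
\]
It differs from the loss in~\cite{LM} by the constant $\frac\beta2\nm{g_D}{D}^2$. An {\em $\eps^2$-minimizer} of a loss is a point where the loss exceeds its infimum by at most $\eps^2$. We begin with a version of the energy identity of~\cite{Nitsche,LM} that needs no trace of $\na u$.

\begin{lemma}\label{lem:iden}
For $v\in C^1(\ov\Om)$ let $F_v(z)=\Phi(z)-\ip{\pa_\nu v}{z}$. Then
\[
I_\beta[v]-E[u]=\frac12\nm{v-u}{\beta}^2+F_v(v-u).
\]
\end{lemma}

\begin{proof}
We have $E[v]-E[u]=\frac12\nm{v-u}{a}^2+\Phi(v-u)$, and $v-g_D=v-u$ on $\Gamma_D$.
\end{proof}

To bound $F_v$, we replace the boundary value of a gradient by an average over the interior. For $\om\ge2$ let $\Om_\om=\{\zeta\in\C^d:\dist(\zeta,\Om)<1/(2\om)\}$.

\begin{lemma}\label{lem:Q}
Let $\vartheta>0$. If $\om\ge2$ and $\beta\ge C_1\om$, then there is a linear operator $Q:L^2(\Om)^d\to L^2(\Gamma_D)^d$ with the following properties.
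\begin{enumerate}
\item[(a)] $\beta^{-1/2}\nm{Qw}{D}\le\vartheta\nm{w}{L^2(\Om)}$.
\item[(b)] If $w$ is holomorphic and $\abs w\le G$ in $\Om_\om$, then $\nm{w-Qw}{D}\le CGe^{-c\sqrt{\beta/\om}}$.
\item[(c)] If $s>3/2$, then $\beta^{-1/2}\nm{w-Qw}{D}\le C\beta^{1-s}\nm{w}{H^{s-1}(\Om)}$. If $s<3/2$, then the same bound holds for $\beta^{-1/2}\nm{Qw}{D}$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $t_0\in(0,1]$, a finite partition of $\Gamma_D$ into measurable sets $\Gamma_j$, and unit vectors $\tau_j$ such that $\Gamma_j$ lies in a Lipschitz graph over $\tau_j^\perp$ and $x+t\tau_j\in\Om$ for $x\in\Gamma_j$, $0<t\le t_0$. For $x\in\Gamma_j$ write $w_x(t)=w(x+t\tau_j)$. By the theorems of Fubini and Plancherel, with $\alpha=s-1$,
\begin{equation}\label{eq:slice}
\int_{\Gamma_D}\nm{w_x}{L^2(0,t_0)}^2\md\sigma\le C\nm{w}{L^2(\Om)}^2,\qquad
\int_{\Gamma_D}\nm{w_x}{H^\alpha(\R)}^2\md\sigma\le C\nm{w}{H^\alpha(\R^d)}^2.
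\end{equation}
Let $P_j$ be the Legendre polynomials, and put $\kappa_{r,h}(t)=h^{-1}\sum_{j<r}(2j+1)P_j(1-2t/h)$ on $[0,h]$ and $\kappa_{r,h}=0$ elsewhere. By orthogonality,
\begin{equation}\label{eq:kernel}
\int\kappa_{r,h}\,p=p(0)\ \text{ if }\deg p<r,\qquad
\kappa_{r,h}(0)=\nm{\kappa_{r,h}}{L^2}^2=\frac{r^2}h,\qquad\nm{\kappa_{r,h}}{L^1}\le r.
\end{equation}
Choose
\[
k=\lceil s\rceil,\qquad h_1=\frac{C_1t_0}{4\beta}\le h_2=\frac{t_0}{4\om},\qquad r=\bigl\lfloor\sqrt{h_2/h_1}\bigr\rfloor=\bigl\lfloor\sqrt{\beta/(C_1\om)}\bigr\rfloor\ge1.
\]
Let $\kappa_1=\kappa_{k,h_1}$, $\kappa_2=\kappa_{r,h_2}$ and $\kappa=\kappa_1+\kappa_2-\kappa_1*\kappa_2$. The last kernel is supported in $[0,t_0]$, and we define $Qw(x)=\int\kappa\,w_x$. Since $\nm{\kappa_2}{L^2}\le h_1^{-1/2}$, Young's inequality gives $\nm{\kappa}{L^2}\le(2k+1)h_1^{-1/2}$. Hence (a) follows from~\eqref{eq:slice} if $C_1$ is large.

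Write $y=w_x$ and $T_iy(t)=y(t)-\int\kappa_i(t')y(t+t')\md t'$. Then
\begin{equation}\label{eq:factor}
\begin{gathered}
w(x)-Qw(x)=T_1T_2y(0)=T_1y(0)-\int\kappa_2\,T_1y,\\
Qw(x)=\int\kappa_1y+\int\kappa_2\,T_1y.
\end{gathered}
\end{equation}
In case (b), $y$ is holomorphic and bounded by $G$ in the disc of radius $2h_2$ about any $t\in[0,h_1]$. Its Taylor polynomial of degree $r-1$ at $t$ has error at most $2^{1-r}G$ on $[t,t+h_2]$. By~\eqref{eq:kernel}, $\abs{T_2y(t)}\le r2^{1-r}G$. Thus $\abs{T_1T_2y(0)}\le(1+k)r2^{1-r}G$, which proves (b).

For (c) we may assume $w\in C_c^\infty(\R^d)^d$, by extension and density. The function $\Psi(\xi)=\int\kappa_{k,1}(t)e^{\mi\xi t}\md t$ lies in $L^2\cap L^\infty$ and satisfies $\abs{1-\Psi(\xi)}\le C\min(1,\abs\xi^k)$. The operator $T_1$ has the symbol $1-\Psi(h_1\xi)$. Therefore $\nm{T_1y}{L^2}\le Ch_1^\alpha\nm{y}{H^\alpha}$, and
\[
\Bigl|\int\kappa_2\,T_1y\Bigr|\le Ch_1^{\alpha-1/2}\nm{y}{H^\alpha}.
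\]
The integral $\int\abs{1-\Psi}^2\abs\xi^{-2\alpha}\md\xi$ is finite if $\alpha>1/2$, and $\int\abs\Psi^2\abs\xi^{-2\alpha}\md\xi$ is finite if $\alpha<1/2$. By the Cauchy--Schwarz inequality and scaling, the last displayed bound holds for $\abs{T_1y(0)}$ in the first case and for $\abs{\int\kappa_1y}$ in the second. Now (c) follows from~\eqref{eq:factor} and~\eqref{eq:slice}.
\end{proof}

For $\om\ge2$ and $M\ge1$, let $\mc A(\om,M)$ be the set of real functions on $\R^d$ that extend holomorphically to $\{\zeta\in\C^d:\abs{\im\zeta}<1/\om\}$ and satisfy $\abs{\na v}\le M\om$ there. Every $\tanh$ ResNet lies in such a set; see Lemma~\ref{lem:holo}. The next lemma takes the place of~\eqref{eq:inverse}.

\begin{lemma}\label{lem:flux}
Let $\vartheta>0$, $\om\ge2$ and $\beta\ge C_1\om$. If $z$ is real on $\Om$ and holomorphic with $\abs{\na z}\le G$ in $\Om_\om$, then
\begin{equation}\label{eq:weakinv}
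\beta^{-1/2}\nm{\pa_\nu z}{D}\le\vartheta\nm{z}{a}+CGe^{-c\sqrt{\beta/\om}}.
\end{equation}
If $v\in\mc A(\om,M)$, then for all $z\in H^1(\Om)$,
\begin{equation}\label{eq:flux}
\abs{F_v(z)}\le\Bigl(\vartheta\nm{u-v}{a}+C\mc D\beta^{1-s}+CM\om e^{-c\sqrt{\beta/\om}}\Bigr)\nm{z}{\beta}.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:Q} with $\vartheta\sqrt\lambda/\Lambda$ in place of $\vartheta$. Parts (a) and (b) give~\eqref{eq:weakinv}. Next,
\begin{align*}
F_v(z)&=\ip{\mathbf n\cdot AQ\na(u-v)}{z}+\ip{\mathbf n\cdot A(Q\na v-\na v)}{z}\\
&\quad+\bigl(\Phi(z)-\ip{\mathbf n\cdot AQ\na u}{z}\bigr).
\end{align*}
Since $\nm{z}{D}\le\beta^{-1/2}\nm{z}{\beta}$, the first two terms are bounded by (a) and (b). If $s>3/2$, then $\na u$ has a trace in $L^2(\pa\Om)$ and Green's formula gives $\Phi(z)=\ip{\pa_\nu u}{z}$. The last term is then bounded by (c).

Let $s<3/2$. By (c), it suffices to prove $\abs{\Phi(z)}\le C\mc D\beta^{1-s}\nm{z}{\beta}$. Put $h=1/\beta$, which is small if $C_1$ is large, and $S=\{x\in\Om:\dist(x,\Gamma_D)<h\}$. Let $\{x_j\}$ be a maximal $h$-separated subset of $\Gamma_D$. The sets $\Om\cap B(x_j,2h)$ cover $S$, and each lies in a graph cylinder $O_j\subset\Om\cap B(x_j,Ch)$ that is uniformly bi-Lipschitz equivalent to a cube of side $h$. If $z_j$ is the mean of $z$ over $O_j$, the scaled Poincar\'e and trace inequalities give
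\[
\nm{z-z_j}{L^2(O_j)}^2+h\nm{z-z_j}{L^2(\Gamma_D\cap B(x_j,h))}^2\le Ch^2\nm{\na z}{L^2(O_j)}^2.
\]
By~\eqref{eq:thick}, $\nm{z_j}{L^2(O_j)}^2\le Ch\nm{z_j}{L^2(\Gamma_D\cap B(x_j,h))}^2$. The $O_j$ have bounded overlap, so summation yields $\nm{z}{L^2(S)}\le Ch\nm{z}{\beta}$. For $\chi=(1-\dist(\cdot,\Gamma_D)/h)_+$ we deduce, using the multiplicative trace inequality,
\[
\nm{\na(\chi z)}{L^2(\Om)}+h^{-1}\nm{\chi z}{L^2(\Om)}+h^{-1/2}\nm{\chi z}{L^2(\pa\Om)}\le C\nm{z}{\beta}.
\]
As $z-\chi z$ vanishes on $\Gamma_D$,
\[
\abs{\Phi(z)}=\abs{\Phi(\chi z)}\le C\bigl(\nm{\na u}{L^2(S)}+h\nm{f}{L^2(\Om)}+h^{1/2}\nm{g_N}{L^2(\Gamma_N)}\bigr)\nm{z}{\beta}.
\]
Hardy's inequality $\nm{\dist(\cdot,\pa\Om)^{-\alpha}w}{L^2(\Om)}\le C\nm{w}{H^\alpha(\Om)}$, valid for $0<\alpha<1/2$~\cite[\S 1.4]{Grisvard}, gives $\nm{\na u}{L^2(S)}\le C\mc Dh^{s-1}$. This completes the proof.
\end{proof}

We now state the main result. Let $\mc H=\{v_\theta:\theta\in\Theta\}$ be any family with $v_\theta\in\mc A(\om(\theta),M(\theta))$. For $\beta\ge1$ and $0<\eps\le1$ put
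\begin{equation}\label{eq:adapt}
\beta(\theta)=\max\bigl\{\beta,\ C_0\,\om(\theta)\log^2\bigl(M(\theta)\om(\theta)/\eps\bigr)\bigr\}.
\end{equation}
If $\mc H\subset\mc A(\om,M)$ and~\eqref{eq:beta} holds, we take $\om(\theta)=\om$ and $M(\theta)=M$. Then $\beta(\theta)\equiv\beta$, and we recover the method of~\cite{LM} on $\mc H$.

\begin{theorem}\label{thm:main}
Let $0<\mu\le1$ and let $C_0$ be large enough. Then $\theta\mapsto I_{\beta(\theta)}[v_\theta]$ is bounded below, and for each of its $\eps^2$-minimizers $\hat\theta$ the function $\hat u=v_{\hat\theta}$ satisfies
\begin{equation}\label{eq:error1}
\nm{u-\hat u}{\beta(\hat\theta)}\le(1+\mu)\inf_{\theta\in\Theta}\nm{u-v_\theta}{\beta(\theta)}+C\bigl(\mc D\beta^{1-s}+\eps\bigr).
\end{equation}
If $\mc H\subset\mc A(\om,M)$, \eqref{eq:beta} holds and $s>3/2$, then also, with an absolute constant $C$,
\begin{equation}\label{eq:error2}
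\nm{u-\hat u}{\beta}\le C\inf_{v\in\mc H}\bigl(\nm{u-v}{\beta}+\beta^{-1/2}\nm{\pa_\nu(u-v)}{D}\bigr)+C\eps.
\end{equation}
\end{theorem}

Up to $\eps$, the estimate~\eqref{eq:error2} implies that of~\cite[Theorem 2.3]{LM}. The estimate~\eqref{eq:error1} requires no approximation of the flux and applies to singular solutions. For finite elements, an analysis of Nitsche's method at low regularity is given in~\cite{LJS}.

\begin{proof}
We use Lemma~\ref{lem:flux} with $\vartheta=\mu/6$. Under~\eqref{eq:beta} we have
\begin{equation}\label{eq:small}
e^{-c\sqrt{\beta/\om}}\le\eta^{c\sqrt{C_0}},\qquad\text{where }\eta:=\eps/(M\om)\le1/2.
\end{equation}
Hence, for large $C_0$, the lemma applies to each $v_\theta$ with the parameter $\beta(\theta)$, and the exponential term in~\eqref{eq:flux} is at most $\eps$. Write $e_\theta=\nm{u-v_\theta}{\beta(\theta)}$. Since $\beta(\theta)\ge\beta$,
\begin{equation}\label{eq:Fe}
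\abs{F_{v_\theta}(v_\theta-u)}\le(\mu e_\theta/6+\rho)e_\theta
\end{equation}
with $\rho=C\mc D\beta^{1-s}+\eps$. Lemma~\ref{lem:iden} and Young's inequality give
\[
(1-\mu/2)e_\theta^2-6\rho^2/\mu\le2\bigl(I_{\beta(\theta)}[v_\theta]-E[u]\bigr)\le(1+\mu/2)e_\theta^2+6\rho^2/\mu.
\]
Thus the loss is bounded below, and for every $\theta$,
\begin{equation}\label{eq:compare}
(1-\mu/2)e_{\hat\theta}^2\le(1+\mu/2)e_\theta^2+12\rho^2/\mu+2\eps^2.
\end{equation}
As $(1+\mu/2)/(1-\mu/2)\le(1+\mu)^2$, this proves~\eqref{eq:error1}.

For~\eqref{eq:error2}, fix $v\in\mc H$. Now $F_{v_\theta}(z)=\ip{\pa_\nu(u-v_\theta)}{z}$. Applying~\eqref{eq:weakinv} to $v-v_\theta$ with $G=2M\om$, we find that~\eqref{eq:Fe} holds for all $\theta$ with $\mu=1$ and
\[
\rho=\beta^{-1/2}\nm{\pa_\nu(u-v)}{D}+\nm{u-v}{a}+\eps.
\]
It remains to take $v_\theta=v$ in~\eqref{eq:compare}.
\end{proof}

The proof of~\eqref{eq:error2} uses only parts (a) and (b) of Lemma~\ref{lem:Q}, for which $k=1$ suffices. If $\Om=(0,1)^d$, then $\sigma(\Gamma_D)$ and the first constant in~\eqref{eq:slice}, with $t_0=1/2$, are at most $2d$. So on the cube~\eqref{eq:error2} holds with $C_0=C(\lambda,\Lambda)\,d$.

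We turn to numerical integration. Let $I^\ast_\beta$ be the Monte Carlo approximation of $I_\beta$ with $N\ge3$ independent uniformly distributed points in each of $\Om$, $\Gamma_D$ and, if it is nonempty, $\Gamma_N$. A star on any other integral expression denotes its approximation with the same points.

\begin{theorem}\label{thm:mc}
Let $\mc H\subset\mc A(\om,M)$, $0<\eps\le1$ and $0<\delta<1$. Suppose that~\eqref{eq:beta} holds and $N/\log N\ge C_0\delta^{-2}\beta^d$, with $C_0$ large enough. Then, with probability at least $1-\delta$, every $\eps^2$-minimizer $u^\ast$ of $I^\ast_\beta$ over $\mc H$ satisfies
\begin{equation}\label{eq:error3}
\nm{u-u^\ast}{\beta}\le C\Bigl(\inf_{v\in\mc H}\nm{u-v}{\beta}+\mc D\beta^{1-s}+\mc D\sqrt{\frac{\beta^d}{\delta N}}+\eps\Bigr).
\end{equation}
\end{theorem}

In contrast to~\cite[Theorem 2.4]{LM}, the right-hand side does not involve $u^\ast$. We follow the analysis of random least squares by pointwise bounds~\cite{CDL}, in a regularized norm as in kernel regression~\cite{CDV}. We need the following inequality~\cite[Theorem 3.1]{RV}: if $Y_1,\dots,Y_N$ are independent copies of a random vector $Y$ with $\|Y\|\le B$ and $\|\mathbb E\,Y\otimes Y\|\le1$, then
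\begin{equation}\label{eq:RV}
\mathbb E\Bigl\|\frac1N\sum_{i=1}^NY_i\otimes Y_i-\mathbb E\,Y\otimes Y\Bigr\|\le CB\sqrt{\frac{\log N}N}
\end{equation}
whenever the right-hand side is less than $1$. The constant is absolute, so by monotone convergence~\eqref{eq:RV} passes from Euclidean spaces to separable Hilbert spaces.

\begin{proof}
Let $U=\{\zeta\in\C^d:\dist(\zeta,\Om)<1/\om\}$ and $\eta=\eps/(M\om)$. Let $X$ be the separable Hilbert space of holomorphic functions on $U$ that are real on $\Om$ and have finite norm
\[
\nm{z}{X}^2=\nm{z}{\beta}^2+\eta^2\nm{\na z}{L^2(U)}^2.
\]
By the mean value property, $G:=\sup_{\Om_\om}\abs{\na z}\le C\om^d\nm{\na z}{L^2(U)}\le C\eta^{-d-1}\nm{z}{X}$. By~\eqref{eq:small}, a term of the form $CGe^{-c\sqrt{\beta/\om}}$ is therefore at most $\nm{z}{X}/20$ for large $C_0$. Thus~\eqref{eq:weakinv} with $\vartheta=1/20$ gives
\begin{equation}\label{eq:Xinv}
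\beta^{-1/2}\nm{\pa_\nu z}{D}\le\nm{z}{X}/10\qquad(z\in X).
\end{equation}
We claim that
\begin{equation}\label{eq:point}
\sup_{\ov\Om}\bigl(\abs z+\abs{\na z}\bigr)+\beta\sup_{\Gamma_D}\abs z\le C\beta^{d/2}\nm{z}{X}\qquad(z\in X).
\end{equation}
By the cone condition, for each $x\in\ov\Om$ there is a matrix $J$ with $\abs{\det J}\ge c$ and $x+J(0,1)^d\subset\Om\cap B(x,1/4)$. Let $r=\lfloor\sqrt{\beta/\om}\rfloor$. On $[0,1]^d$, the function $t\mapsto(\na z)(x+Jt/\om)$ differs from its Taylor polynomial of degree $r-1$ at $0$ by at most $2^{1-r}G$. Integrating it against $\prod_i\kappa_{r,1}(t_i)$ and using~\eqref{eq:kernel}, we get
\[
\abs{\na z(x)}\le Cr^d\om^{d/2}\nm{\na z}{L^2(\Om)}+r^d2^{1-r}G\le C\beta^{d/2}\nm{z}{X}.
\]
As $\Om$ is a Lipschitz domain, the Lipschitz constant of $z$ on $\ov\Om$ has a bound of the same form. For $x\in\Gamma_D$, comparison with the mean of $z$ over $\Gamma_D\cap B(x,1/\beta)$ and~\eqref{eq:thick} give
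\[
\abs{z(x)}\le C\beta^{(d-1)/2}\nm{z}{D}+C\beta^{d/2-1}\nm{z}{X}\le C\beta^{d/2-1}\nm{z}{X}.
\]
Together with the Lipschitz bound, this proves~\eqref{eq:point}.

Fix $v\in\mc H$ that attains the infimum in~\eqref{eq:error3} up to $\eps$. Then $I_\beta[v+z]-I_\beta[v]=\frac12\mc B(z)+\mc L(z)$, where $\mc B(z)=\nm{z}{\beta}^2-2\ip{z}{\pa_\nu z}$ and
\[
\mc L(z)=a(v,z)-\ell(z)-\ip{\pa_\nu v}{z}+\ip{v-g_D}{\beta z-\pa_\nu z}.
\]
The same expansion holds with stars.

Let $q_1(z)=\nm{z}{a}^2$, $q_2(z)=\beta\nm{z}{D}^2$ and $q_3(z)=\beta^{-1}\nm{\pa_\nu z}{D}^2$. Each $q_i(z)$ is at most $\nm{z}{X}^2$. By~\eqref{eq:point}, it is a sum of at most $d$ terms $\mathbb E(Y,z)_X^2$, where $Y$ is a function of one sampling point and $\nm{Y}{X}\le C\beta^{d/2}$. By~\eqref{eq:RV} and Markov's inequality, with probability at least $1-\delta/2$ we have $\abs{q_i^\ast(z)-q_i(z)}\le\nm{z}{X}^2/100$ for all $z\in X$ and $i=1,2,3$. In this event $q_2^\ast\le1.01\nm{z}{X}^2$ and, by~\eqref{eq:Xinv}, $q_3^\ast\le0.02\nm{z}{X}^2$. Hence
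\begin{equation}\label{eq:coer}
\mc B^\ast(z)\ge q_1^\ast+q_2^\ast-2\sqrt{q_2^\ast q_3^\ast}\ge\nm{z}{\beta}^2-\frac12\nm{z}{X}^2=\frac12\nm{z}{X}^2-\eta^2\nm{\na z}{L^2(U)}^2.
\end{equation}

Next, $\mc L(z)=a(v-u,z)+F_v(z)+\ip{v-u}{\beta z-\pa_\nu z}$, so~\eqref{eq:flux} and~\eqref{eq:Xinv} give
\[
\nm{\mc L}{X'}\le C\bigl(\nm{u-v}{\beta}+\mc D\beta^{1-s}+\eps\bigr).
\]
The difference $\mc L^\ast-\mc L$ is a sum of independent centered random elements of $X'$. By~\eqref{eq:point} and then~\eqref{eq:weakinv},
\begin{align*}
\mathbb E\nm{\mc L^\ast-\mc L}{X'}^2&\le\frac{C\beta^d}N\bigl(\nm{v}{a}^2+\mc D^2+\beta^{-1}\nm{\pa_\nu v}{D}^2+\beta\nm{u-v}{D}^2\bigr)\\
&\le\frac{C\beta^d}N\bigl(\mc D+\nm{u-v}{\beta}+\eps\bigr)^2.
\end{align*}
Since $\beta^d\le\delta N$, Markov's inequality shows that, with probability at least $1-\delta/2$, the norm $\nm{\mc L^\ast}{X'}$ is bounded by the right-hand side of~\eqref{eq:error3}.

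Finally, $z=u^\ast-v$ lies in $X$, and $\eta\nm{\na z}{L^2(U)}\le C\eps$. When both events occur, \eqref{eq:coer} gives
\[
\eps^2\ge I^\ast_\beta[u^\ast]-I^\ast_\beta[v]\ge\frac14\nm{z}{X}^2-C\eps^2-\nm{\mc L^\ast}{X'}\nm{z}{X}.
\]
Thus $\nm{z}{X}\le C(\nm{\mc L^\ast}{X'}+\eps)$, and~\eqref{eq:error3} follows from the triangle inequality.
\end{proof}

\section{Deep Nitsche Method}\label{sec:dnm}
The ResNet of~\cite{LM} with width $m$ and $l\ge0$ blocks has the states $y_1,\dots,y_{l+1}\in\R^m$ and the output $v_\theta$ given by
\begin{gather*}
y_1=\tanh(W_1x+b_1),\qquad y_{i+1}=y_i+\tanh\bigl(W_{2,i}\tanh(W_{1,i}y_i+b_{1,i})+b_{2,i}\bigr),\\
v_\theta(x)=W_2y_{l+1}+b_2.
\end{gather*}
The vector $\theta$ collects the $n=2lm(m+1)+(d+2)m+1$ weights and biases. Let $\|W\|$ be the largest $\ell^1$ norm and $\abs W$ the largest Euclidean norm of a row of $W$. We define
\begin{equation}\label{eq:gauge}
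\begin{gathered}
\om(\theta)=2\max(1,\abs{W_1})\prod_{i=1}^l\pi_i,\qquad\pi_i=(1+2\|W_{1,i}\|)(1+2\|W_{2,i}\|),\\
M(\theta)=\max(1,\|W_2\|),
\end{gathered}
\end{equation}
and $\mc H_{m,l}(\om,M)=\{v_\theta:\om(\theta)\le\om,\ M(\theta)\le M\}$. The biases are not restricted.

\begin{lemma}\label{lem:holo}
For every $\theta$ we have $v_\theta\in\mc A(\om(\theta),M(\theta))$. In particular, $\mc H_{m,l}(\om,M)\subset\mc A(\om,M)$.
\end{lemma}

\begin{proof}
In the strip $\abs{\im t}\le1/2$ we have $\abs{\tanh't}\le\cos^{-2}(1/2)\le2$, and hence $\abs{\im\tanh t}\le2\abs{\im t}$. Let the input satisfy $\abs{\im\zeta}<1/\om(\theta)$. The arguments of the first layer lie in the strip, and the bound $\nm{\im y_i}{\infty}\le\prod_{j\ge i}\pi_j^{-1}$ holds for $i=1$. If it holds for $i$, then the arguments of the two layers of block $i$ have imaginary parts at most $\|W_{1,i}\|/\pi_i\le1/2$ and $2\|W_{2,i}\|\|W_{1,i}\|/\pi_i\le1/2$. Since $1+4\|W_{2,i}\|\|W_{1,i}\|\le\pi_i$, the bound holds for $i+1$. So $v_\theta$ is holomorphic at $\zeta$, and the chain rule gives $\abs{\na v_\theta}\le2\|W_2\|\abs{W_1}\prod_i\pi_i$.
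\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:mc} therefore apply to ResNets. To get a rate, we need approximants with small $\om$ and polynomially bounded $M$. Fix $R\ge1$ with $\ov\Om\subset(-R,R)^d$.

\begin{lemma}\label{lem:approx}
There are constants $a$ and $C_2$ with the following property. Let $K$ be a large integer, and let
\begin{equation}\label{eq:size}
l\ge3,\qquad m\ge C_2K,\qquad lm^2\ge C_2K^d.
\end{equation}
For every real trigonometric polynomial $g(x)=\sum_{\abs k_\infty\le K}c_ke^{\mi k\cdot x/R}$ with $\abs{c_k}\le K$, there is $v\in\mc H_{m,l}(4K/\log K,K^a)$ with $\nm{g-v}{C^1(\ov\Om)}\le K^{-s}$.
\end{lemma}

The construction adapts three known devices: exponentials from translates of one function~\cite{MM}, polynomials from finite differences of the activation~\cite{Mhaskar,DLM}, and the splitting of exponents in~\cite{PS}.

\begin{proof}
{\em The first layer.} Let $b=K/\log K$ and $\varphi(t)=\frac b2\cosh^{-2}(bt)$. Then $\hat\varphi(\xi)=\psi(\pi\xi/(2b))$, where $\psi(t)=t/\sinh t$ satisfies $e^{-\abs t}\le\psi(t)\le2e^{-\abs t/2}$. For a constant $L>4$ and $\Delta=2\pi/(LK)$, Poisson's formula reads
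\[
\Delta\sum_{j\in\mathbb Z}e^{\mi\xi j\Delta}\varphi(t-j\Delta)=\sum_{j\in\mathbb Z}\hat\varphi(\xi+jLK)e^{\mi(\xi+jLK)t}.
\]
Let $\abs\xi\le4K$ and $\abs t\le R$. On the right, $\hat\varphi(\xi)\ge K^{-2\pi}$, and the terms with $j\ne0$ sum to $O(K^{-\pi(L-4)/4})$. On the left, the terms with $\abs{j\Delta}>R+1$ sum to $O(e^{-b})$. We drop both groups, multiply by $\mi\xi/\hat\varphi(\xi)$ and integrate in $t$. For a large fixed $L$ this gives
\[
E_\xi(t)=\text{const}+\sum_{\abs{j\Delta}\le R+1}\alpha_j\tanh(b(t-j\Delta)),\qquad\nm{E_\xi-e^{\mi\xi t}}{C^1[-R,R]}\le K^{-s-d-3},
\]
with $\sum\abs{\alpha_j}\le CK^8$. We store the $O(K)$ functions $\tanh(b(x_i-j\Delta))$ in at most $m/2$ coordinates of $y_1$ and set the other coordinates to zero. The stored functions will never be changed. Put $e_k(x)=\prod_{i=1}^dE_{k_i/R}(x_i)$.

{\em One block.} Choose $t_*$ with $\tanh^{(j)}(t_*)\ne0$ for $j\le d$. We have
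\[
\sum_{i=0}^j(-1)^{j-i}\binom ji\frac{\tanh(t_*+iht)}{h^j}=t^j\int_{[0,1]^j}\tanh^{(j)}\bigl(t_*+ht(\tau_1+\dots+\tau_j)\bigr)\md\tau.
\]
A fixed polynomial $\Pi(w)$ of degree at most $d$ is a linear combination of powers of linear forms. Hence, for $0<h<1$, there is a combination $\Pi_h$ of a fixed number of functions $\tanh(t_*+h\xi\cdot w)$, with fixed vectors $\xi$ and coefficients $O(h^{-d})$, such that $\Pi_h-\Pi$ and its gradient are $O(h(1+\abs w)^{d+1})$.

Suppose that $G_1,G_2,\dots$ are sums of terms $\Pi(w)$, with $\Pi$ from a fixed finite list and with at most $\min(cm,K^C)$ terms in total. Suppose that each $w$ is an affine function of the current state, and that its weights (in $\ell^1$) and its $C^1(\ov\Om)$ norm are at most $K^C$. Replacing $\Pi$ by $\Pi_h$ gives functions $G_{j,h}$. One block with $b_{2,i}=0$ can add the values $\tanh(\eta G_{j,h})$ to prescribed coordinates and leave the others unchanged. Given $B$, we choose first $h$ and then $\eta$ as high fixed powers of $1/K$. Then
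\begin{equation}\label{eq:block}
\|W_{1,i}\|,\ \|W_{2,i}\|\le K^{-d-1},\qquad\nm{\eta^{-1}\tanh(\eta G_{j,h})-G_j}{C^1(\ov\Om)}\le K^{-B}.
\end{equation}

{\em The network.} For a large constant $C_3$, let $q$ be the largest integer with $C_3q^d\le m$ and $q\le\lceil\sqrt{2K+1}\rceil$. Cover $\{-K,\dots,K\}^d$ by $T=\lceil(2K+1)/q^2\rceil^d$ disjoint boxes $k^0+\{0,\dots,q^2-1\}^d$ with $\abs{k^0}_\infty\le K$, and set $c_k=0$ for the added indices. Either $T=1$, or $m\le Cq^d$ and $T\le CK^d/m^2$. In both cases $3T\le l$ if $C_2$ is large. Each $k$ in a box is uniquely a sum $k'+k''$ with $k'\in k^0+q\{0,\dots,q-1\}^d$ and $k''\in\{0,\dots,q-1\}^d$, and $\abs{k'}_\infty,\abs{k''}_\infty\le4K$. By the first step, $g$ differs in $C^1(\ov\Om)$ by $O(K^{-s-1})$ from the sum over all boxes of
\begin{equation}\label{eq:box}
\re\sum_{k'}e_{k'}\Bigl(\sum_{k''}c_{k'+k''}e_{k''}\Bigr).
\end{equation}

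We spend three blocks on each box. The real and imaginary parts of $e_{k'}$ and $e_{k''}$ are fixed polynomials of degree $d$ in affine functions of the stored coordinates. The first block writes them, with a factor $\eta$, into $4q^d$ empty coordinates. Up to the error in~\eqref{eq:block}, the expression~\eqref{eq:box} is a sum of $2q^d$ products of two linear functions of these coordinates. The second block adds this sum, with a factor $\eta'$, to one further coordinate. The third block is the first with $W_{2,i}$ negated; as $\tanh$ is odd, it resets the $4q^d$ coordinates exactly to zero. The same powers $\eta,\eta'$ of $1/K$ serve for all boxes, and unused blocks are zero.

The output is the accumulated coordinate divided by $\eta'=:K^{-a}$. Its error is $O(K^{-s-1}+K^{d+2-B})$, which is at most $K^{-s}$ for $B=s+d+3$. Finally, $T\le CK^d$ and~\eqref{eq:block} give $\om(\theta)\le2b(1+2K^{-d-1})^{6T}\le4b$.
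\end{proof}

We now choose
\begin{equation}\label{eq:choice}
\om=4K/\log K,\qquad M=K^a,\qquad\eps=K^{1-s},\qquad\beta=4C_0(a+s)^2K\log K,
\end{equation}
so that~\eqref{eq:beta} holds for large $K$. Let $H^{s,p}$ denote the Bessel potential space; thus $H^{s,2}=H^s$. In the next theorem the constants also depend on $p$ and on a bound for $\mc D+\nm{u}{H^{s,p}(\Om)}$.

\begin{theorem}\label{thm:rate}
Let $u\in H^{s,p}(\Om)$ with $2\le p<\infty$. Let $K$ be large, and assume~\eqref{eq:size} and~\eqref{eq:choice}. Then
\begin{equation}\label{eq:rate}
\nm{u-\hat u}{H^1(\Om)}\le
\begin{cases}
CK^{1-s}&\text{if }p>2,\\
CK^{1-s}\sqrt{\log K}&\text{if }p=2,
\end{cases}
\end{equation}
in each of the following cases.
\begin{enumerate}
\item $\hat u$ is an $\eps^2$-minimizer of $I_\beta$ over $\mc H_{m,l}(\om,M)$.
\item $\hat u=v_{\hat\theta}$ for an $\eps^2$-minimizer $\hat\theta$ of $I_{\beta(\theta)}[v_\theta]$ over all $\theta\in\R^n$.
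\item $\hat u$ is an $\eps^2$-minimizer of $I^\ast_\beta$ over $\mc H_{m,l}(\om,M)$, and $N\ge K^{d+2s-2}\log^dK$. Here~\eqref{eq:rate} holds with probability at least $1-\delta$, and the constants depend on $\delta$.
\end{enumerate}
\end{theorem}

If $3\le l\le3m^{d-2}$, we may take $K\simeq n^{1/d}$. The error is then $O(n^{-(s-1)/d})$, with a factor $\sqrt{\log n}$ only for $p=2$. In the third case, the choice $K\simeq(N/\log^dN)^{1/(d+2s-2)}$ gives the error $N^{-(s-1)/(d+2s-2)}$ up to logarithms, with no upper bound on $m$ or $l$.

\begin{proof}
Extend $u$ to a $2\pi R$-periodic function in $H^{s,p}$. A smooth cut-off of its Fourier series gives a real trigonometric polynomial $g$ of degree at most $K$, with bounded coefficients and $\nm{u-g}{W^{j,p}}\le CK^{j-s}$ for $j=0,1$. The trace inequality $\nm{w}{L^p(\pa\Om)}^p\le C\nm{w}{L^p(\Om)}^{p-1}\nm{w}{W^{1,p}(\Om)}$ yields $\nm{u-g}{D}\le CK^{1/p-s}$. So the network $v=v_\theta$ of Lemma~\ref{lem:approx} has $\beta(\theta)=\beta$ and
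\[
\nm{u-v}{\beta}\le CK^{1-s}\bigl(1+K^{1/p-1/2}\sqrt{\log K}\bigr).
\]
As $\beta\ge K$, the first two cases follow from~\eqref{eq:error1}. In the third case $\beta^d/N\le CK^{2-2s}$, and $N/\log N\ge C_0\delta^{-2}\beta^d$ for large $K$ because $s>1$. Hence~\eqref{eq:error3} applies.
\end{proof}

\section{Examples}\label{sec:ex}
In the first two parts we take $\Om=(0,1)^d$, the identity matrix for $A$, and the face $\{x_1=0\}$ for $\Gamma_D$. Both use a shallow network with a boundary layer.

\begin{lemma}\label{lem:layer}
There is an absolute constant $C_4$ such that, for every integer $r\ge1$, some function $V(t)=\sum_{j=1}^{2r}a_j\tanh(t+t_j)$ satisfies
\[
\sum_j\abs{a_j}\le e^{C_4r},\qquad V'(0)\ge r^2/2,\qquad\nm{V'}{L^2(0,\infty)}\le r.
\]
\end{lemma}

\begin{proof}
Put $y=e^{-2t}$ and $p(y)=y\,\kappa_{r,1}(1-y)=\sum_{k=1}^rp_ky^k$. By~\eqref{eq:kernel}, $p(1)=r^2$ and $\int_0^\infty p(e^{-2t})^2\md t\le r^2/2$. The moduli of the coefficients of $P_j(2y-1)$ sum to $P_j(3)\le6^j$, so $\abs{p_k}\le24^r$. Let $J=2r$ and $0<h\le1/4$, and define $t_j$ by $e^{-2t_j}=hj/J$. Expanding $\cosh^{-2}(t+t_j)$ in powers of $y$, we get for $t\ge0$
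\[
V'(t)=-4\sum_{k\ge1}k(-hy)^k\mu_k,\qquad\mu_k=\sum_{j=1}^Ja_j(j/J)^k.
\]
We prescribe $\mu_k=-p_k/(4k(-h)^k)$ for $k\le r$ and $\mu_k=0$ for $r<k\le J$. This system is solved by $a_j=\sum_{k=1}^JL_{jk}\mu_k$, where
\[
\sum_{k=1}^JL_{jk}x^k=\prod_{0\le i\le J,\ i\ne j}\frac{Jx-i}{j-i},\qquad
\sum_{j,k}\abs{L_{jk}}\le\sum_j\frac{(2J)^J}{j!(J-j)!}\le(4e)^J.
\]
Hence $\sum\abs{a_j}\le(C_5/h)^r$ with $C_5=384e^2$. For $h=1/(32C_5)$,
\[
\abs{V'(t)-p(y)}\le4y(C_5/h)^r\sum_{k>2r}kh^k\le4y(4C_5h)^r\le y/2.
\]
It follows that $V'(0)\ge r^2-1/2$ and $\nm{V'}{L^2(0,\infty)}\le r/\sqrt2+1/4\le r$.
\end{proof}

\subsection{The penalty parameter}
The next theorem shows that $\beta$ must be tied to the weights, and that~\eqref{eq:beta} has the right order.

\begin{theorem}\label{thm:sharp}
For any data, $\beta>0$, $m\ge2$ and $l\ge0$, we have $\inf_{\theta\in\R^n}I_\beta[v_\theta]=-\infty$.

Moreover, there are absolute constants $c_0,L_0>0$ with the following property. Let the data be zero, let $\om\ge2$, $M\ge1$ and $0<\eps\le1$, and suppose that
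\[
m\ge L:=\log(M\om/\eps)\ge L_0,\qquad0<\beta\le c_0\,\om\log^2(M\om/\eps).
\]
Then every $\eps^2$-minimizer $\hat u$ of $I_\beta$ over $\mc H_{m,l}(\om,M)$ satisfies
\[
\nm{\na(u-\hat u)}{L^2(\Om)}\ge(M\om/\eps)^{1/4}\,\eps.
\]
\end{theorem}

Here $u=0$ belongs to the trial set, so under~\eqref{eq:beta} the error is at most $C\eps$ by Theorem~\ref{thm:main}.

\begin{proof}
For zero data,
\begin{equation}\label{eq:square}
2I_\beta[v]=\nm{\na v}{L^2(\Om)}^2+\beta\nm{v-\beta^{-1}\pa_\nu v}{D}^2-\beta^{-1}\nm{\pa_\nu v}{D}^2.
\end{equation}
Let $v(x)=\alpha(V(\om x_1/2)+v_0)$, where the constant $v_0$ makes the middle term vanish. This is a ResNet with $2r$ active neurons, zero blocks and $\om(\theta)=\om$. If $r^2\ge16\beta/\om$, Lemma~\ref{lem:layer} gives
\begin{equation}\label{eq:negative}
2I_\beta[v]\le\alpha^2\Bigl(\frac{\om r^2}2-\frac{\om^2r^4}{16\beta}\Bigr)\le-\frac{\alpha^2\om^2}{32\beta}.
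\end{equation}
Nonzero data add only an affine function of $\alpha$. The first assertion follows with $r=1$, $\om=\max(2,16\beta)$ and $\alpha\to\infty$.

For the second, take $r=\lceil4\sqrt{c_0}L\rceil$ and $\alpha=Me^{-L/10}$. If $c_0$ is small and $L_0$ is large, then $2r\le L$ and $C_4r\le L/10$, so $v\in\mc H_{m,l}(\om,M)$. Since $M^2\om\ge\eps^2e^L$, we also have $\alpha^2\om^2/(32\beta)\ge\eps^2e^{4L/5}/(32c_0L^2)\ge4\eps^2$. By~\eqref{eq:negative}, $2I_\beta[\hat u]\le-\alpha^2\om^2/(64\beta)$, and~\eqref{eq:square} yields $\nm{\pa_\nu\hat u}{D}^2\ge\alpha^2\om^2/64$.

On the other hand, $w=\pa_1\hat u$ satisfies $\abs w\le M\om$ and, by Cauchy's estimate, $\abs{\pa_1w}\le M\om^2$. Therefore
\[
\nm{w}{D}^2=-\int_{\Om\cap\{x_1<1/\om\}}\pa_1\bigl((1-\om x_1)w^2\bigr)\md x\le3M\om^{3/2}\nm{w}{L^2(\Om)}.
\]
We conclude that $\nm{\na\hat u}{L^2(\Om)}\ge M\sqrt\om\,e^{-L/5}/192\ge\eps e^{3L/10}/192\ge\eps e^{L/4}$.
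\end{proof}

\subsection{The inverse trace inequality}
Suppose that~\eqref{eq:inverse} holds on $\mc H_{m,l}(\om,M)$ with $m\ge2$. A multiple of $V(\om x_1/2)$ with $r=\lfloor m/2\rfloor$ shows that
\[
\gamma^2\ge\om\lfloor m/2\rfloor^2/8.
\]
In particular, \eqref{eq:inverse} is false for unrestricted weights. If in addition $m\ge l+1$ and $\om\ge3$, then
\[
\gamma^2\ge2\cdot3^l-1.
\]
To see this, store $\tanh(t(1-x_1))$, $0<t\le1$, in the first coordinate and zero in the others. Let block $i$ apply the map
\[
y\mapsto\tanh\bigl(2\eta\tanh(\eta y)-\eta\tanh(2\eta y)\bigr)=2\eta^4y^3+O(y^5)
\]
to coordinate $i$ and write the result into coordinate $i+1$. Let $v$ be coordinate $l+1$. For a small fixed $\eta$ we have $v\in\mc H_{m,l}(3,1)$. As $t\to0$, the function $t^{-3^l}v$ tends in $C^1(\ov\Om)$ to a nonzero multiple of $(1-x_1)^{3^l}$, for which $\nm{\na\,\cdot\,}{D}^2/\nm{\na\,\cdot\,}{L^2(\Om)}^2=2\cdot3^l-1$. Thus the condition $\beta\gtrsim\gamma^2$ of~\cite{LM} deteriorates with the width and the depth, while~\eqref{eq:beta} does not.

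\subsection{The rate of convergence}
We return to a general $\Om$ and use the classical entropy argument. For $s\ge2$ the norm $\nm{u}{H^{s,p}(\Om)}$ controls $\mc D$, so the next theorem shows that the exponent of $n$ obtained on $\mc H_{m,l}(\om,M)$ in \S~\ref{sec:dnm} is then optimal.

\begin{theorem}
Let $a>0$ and $2\le p<\infty$. If $n$ is large and $\om,M\le n^a$, then some $u\in C_c^\infty(\Om)$ with $\nm{u}{H^{s,p}(\Om)}\le1$ satisfies
\[
\inf_{v\in\mc H_{m,l}(\om,M)}\nm{\na(u-v)}{L^2(\Om)}\ge c\,(n\log n)^{-(s-1)/d},
\]
where $c$ also depends on $a$ and $p$.
\end{theorem}

\begin{proof}
Without its bias, the argument of each neuron is bounded on $\Om$ by $B=\om(l+1+R\sqrt d)$. For $0<t<1$, truncate the hidden biases at $\pm(B+1/t)$, and round all parameters except $b_2$ toward zero to multiples of $t$. The new network lies in the same set. For a given input, each neuron changes by at most $n^Ct$, and the later layers amplify a change by at most $M\om$. So the change $w$ of the output satisfies $\nm{w}{L^\infty(\Om)}\le n^Ct$. By Lemma~\ref{lem:holo} and Cauchy's estimate, $\nm{w}{H^2(\Om)}\le n^C$, and interpolation gives $\nm{\na w}{L^2(\Om)}\le n^C\sqrt t$. Taking a high power of $1/n$ for $t$, we cover the gradients of the trial functions by $\exp(Cn\log n)$ balls of radius $n^{-s}$ in $L^2(\Om)^d$.

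Now take $\simeq k^d$ disjoint bumps in $\Om$ of diameter $1/k$ and height $ck^{-s}$. Their signed sums lie in the unit ball of $H^{s,p}$. By the Varshamov--Gilbert bound, $\exp(ck^d)$ of these sums have gradients at mutual distance at least $ck^{1-s}$. If $k^d$ is a large multiple of $n\log n$, there are more such sums than balls. Hence one of them has distance at least $ck^{1-s}/2-n^{-s}$ from the trial set.
\end{proof}

\section{Conclusion}
The inverse trace inequality is not needed for the Deep Nitsche Method with $\tanh$ ResNets. The results may be summarized in two points.
\begin{enumerate}
\item The penalty parameter required for a tolerance $\eps$ is of order $\om\log^2(M\om/\eps)$. It is determined by the size of the weights and not by their number.
\item With this parameter the method converges at the rate $n^{-(s-1)/d}$ in the number of parameters and $N^{-(s-1)/(d+2s-2)}$ in the number of samples, up to logarithms, also for singular solutions of mixed problems.
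\end{enumerate}
The training error enters only through the tolerance $\eps^2$, and we have not shown that stochastic gradient descent reaches it. The Sobolev rates deteriorate with the dimension, and we do not claim that the rate in $N$ is the best possible.

\end{document}
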